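\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem*{model}{Model MLMM}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}

\title{A Short Proof of Consistency and Asymptotic Normality for\\
Moment Estimators of High-Dimensional Variance Components}
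\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnstone, Wu and Xie showed that moment matching gives consistent and
asymptotically normal estimates of the spectral parameters of a
high-dimensional Gaussian mixed model. Their proof draws on asymptotic
freeness, a deterministic equivalent spectral law, and a martingale central
limit theorem for linear spectral statistics. We prove the whole theorem
directly, including its formulas for the bias and the covariance. The tools are
Gaussian integration by parts, the Poincar\'e inequality, and the standard
bound on the norm of a Gaussian matrix. Since the estimator uses finitely many
moments, resolvents can be treated as formal power series, and one calculation
then gives the bias, the covariance and the normal limit. We also show that the
asymptotic covariance is uniformly nonsingular.
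\end{abstract}

\tableofcontents

\section{Introduction}

Mixed models split the covariance of a vector of traits into components, such
as a genetic and an environmental part. When there are about as many traits as
individuals, these components cannot be recovered as matrices, but a parametric
description of their spectra may still be estimated. Johnstone, Wu and Xie
\cite{JWX} study this problem in the following setting.

\begin{model}
The observation is the $n\times p$ matrix
\[
  Y=X\beta+\sum_{r=1}^k U_r\alpha_r .
\]
The matrices $X$ and $U_r\in\R^{n\times I_r}$ are known, and $\beta$ is
deterministic. The $\alpha_r\in\R^{I_r\times p}$ are independent, with i.i.d.\
$N(0,\Sigma_r)$ rows. For a positive semi-definite (PSD) matrix $B$ with
$BX=0$, put
\[
  S_n=p^{-1}Y^TBY,\qquad \hat\mu_{nl}=p^{-1}\Tr S_n^l,\qquad
  \hat\mu_n=(\hat\mu_{n1},\dots,\hat\mu_{nD}).
\]
\end{model}

The spectra of the $\Sigma_r$ depend on a parameter $\theta\in\R^D$, which is
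estimated by solving $\hat\mu_n=\cF_n(\hat\theta_n)$ for an explicit map
$\cF_n$. The main result of \cite{JWX}, Theorem~3 there, says that
$\hat\theta_n$ is strongly consistent and that $p(\hat\theta_n-\theta)$ is
asymptotically normal, with an explicit bias and covariance. This paper gives a
short, self-contained proof of that result.

\subsection{Motivation for a direct proof}

The proof in \cite{JWX} rests on three limit theorems. Asymptotic freeness
identifies $\cF_n$. The deterministic equivalent law of Fan and Johnstone
\cite{FJ}, proved by operator-valued free probability, gives almost sure
convergence. The fluctuations come from the central limit theorem of Xie and
Johnstone \cite{XJ}, whose proof involves truncation, a martingale
decomposition, tightness, and separate analyses of the covariance and the bias.

We use none of these limit theorems. The moments $\hat\mu_{nl}$ are polynomials
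in Gaussian variables, so the resolvent is needed only as a generating series.
In the ring of formal series every linear equation that we meet is solved by a
geometric series, and no stability estimate is required. One integration by
parts formula, \eqref{eq:ibp} below, gives the first-order behavior of one
resolvent and of a product of two. Combined with the exact identity
\eqref{eq:key}, the same formula gives a differential equation for the
characteristic function of the moments. The two coefficients of that equation
are the bias and the variance.

\subsection{Related Work}

For one random effect, moment estimators of this kind were analyzed by Bai, Chen
and Yao \cite{BCY}. The central limit theorem of \cite{XJ} follows the
martingale method of Bai and Silverstein \cite{BS}. Hazarika and Paul \cite{HP}
recently used that method for non-Gaussian sums of separable components,
assuming that the row covariances commute and that the column covariances
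commute. Normality of polynomial statistics can also be approached through genus
expansions \cite{Red} or second-order Poincar\'e inequalities \cite{Cha}, but
the formulas of \cite{JWX} must then be derived separately. For block Gaussian
matrices, Diaz, Mingo and Belinschi \cite{DMB} obtain a covariance formula by
summing over annular pairings.

The techniques used here are known. Pastur \cite{Pas} combines integration by
parts with the Poincar\'e inequality, as do Haagerup and Thorbj{\o}rnsen
\cite{HT}; Schultz \cite{Sch} treats the extra term that appears for real
matrices. Deriving a central limit theorem from a loop equation goes back to
Johansson \cite{Joh}; see \cite{Gui} for polynomial test functions and \cite{LP}
for the version with characteristic functions. The arguments closest to ours are
those of \cite{LLS,Ria} for Wigner-type matrices and of Erd\H{o}s and Lee
\cite{EL} for correlated matrices, which use local laws to reach mesoscopic
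scales. In particular, our weight $N=-M^{-1}M'$ is the matrix form of the weight
$\mathbf m'/\mathbf m$ in \cite{Ria}. The recursion \eqref{eq:rec} and its
expansion over pairings are the standard ones for an operator-valued
semicircular element \cite[Chapter~9]{MS}. Our contribution is to carry out this
scheme in formal series for Model MLMM, to match the outcome with the formulas
of \cite{JWX}, and to prove that the covariance does not degenerate.

\subsection{Outline of paper}

Section~\ref{sec:main} states the theorem. Section~\ref{sec:background} lists
the Gaussian facts that we use and recalls the centering, bias and covariance of
\cite{JWX}. The proofs are in Section~\ref{sec:proof}. Appendix~\ref{app:bias}
checks that our compact expression for the bias equals the one in \cite{JWX}.

\textit{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms,
$J\cF$ for a Jacobian matrix, and $\varphi=p^{-1}\Tr$ for square matrices of any
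size. The integers $k$ and $D$ are fixed. Constants $c,C>0$ may change from line
to line and, like the constants in $O(\cdot)$, do not depend on $n$.

\section{Model and main results}\label{sec:main}

The hypotheses are those of \cite{JWX}.

\begin{assum}\label{ass:size}
The ratios $p/n$ and $I_r/n$ lie in $(c,C)$, and $\|B\|$, $\|U_r\|$,
$\|\Sigma_r\|$ are at most $C$.
\end{assum}

\begin{assum}\label{ass:spec}
For some orthogonal $V$, all the matrices
$\Lambda_r=V^T\Sigma_rV=\diag(\lambda_{j,r})$ are diagonal. Moreover
$\lambda_{\lfloor ps\rfloor,r}\to g_r(s)$ at each continuity point $s$ of a
piecewise continuous function $g_r:[0,1]\to[0,\infty)$.
\end{assum}

\begin{assum}\label{ass:param}
Each $g_r=g_r(\cdot\,;\theta_r)$ belongs to a family of such functions indexed
by $\Theta_r\subset\R^{d_r}$. We write
$\theta=(\theta_1,\dots,\theta_k)\in\Theta=\prod_r\Theta_r$ and $D=\sum_rd_r$.
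\end{assum}

\subsection{Main results}

Place $1,\dots,2l$ on a circle, and give the name $v$ to the arc from $v$ to
$v+1$ (mod $2l$). A non-crossing pairing $\pi\in\mathrm{NC}_2(2l)$, drawn with
chords, cuts the disc into regions. The arcs bordering one region form a block
of the Kreweras complement $K(\pi)$. Every chord joins an odd point to an even
one, so each block is entirely odd or entirely even. With $F_r=BU_rU_r^T$ and
$r_{l+1}=r_1$, the $l$th component of $\cF_n:\Theta\to\R^D$ is
\begin{equation}\label{eq:F}
  \cF_{n,l}(\theta)=\sum_{\pi\in\mathrm{NC}_2(2l)}\ \sum_{r_1,\dots,r_l=1}^k\
  \prod_{\substack{\cV\in K(\pi)\\ \text{odd}}}
  \varphi\Big(\prod_{v\in\cV}F_{r_{(v+1)/2}}\Big)
  \prod_{\substack{\cV\in K(\pi)\\ \text{even}}}
  \int_0^1\prod_{v\in\cV}g_{r_{v/2+1}},
\end{equation}
where matrices are multiplied in increasing order of $v$. Thus
$\cF_n=\Psi_n\circ\Phi$, where $\Phi(\theta)$ lists the integrals
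$\int_0^1g_1^{l_1}\cdots g_k^{l_k}$ of total degree at most $D$, and $\Psi_n$ is
a polynomial map with bounded degree and bounded coefficients. Let $\Phi_n$ list
the corresponding traces $\varphi(\Lambda_1^{l_1}\cdots\Lambda_k^{l_k})$. By
bounded convergence, $\Phi_n\to\Phi(\theta)$.

The central limit theorem is centered at the moments $\tilde\mu_n$ of a
deterministic equivalent law, recalled in Section~\ref{sec:deteq}. The next
lemma relates them to $\cF_n$ and to the data.

\begin{lem}\label{lem:first}
Under Model MLMM and Assumptions \ref{ass:size}--\ref{ass:param},
\[
  \tilde\mu_n=\Psi_n(\Phi_n),\qquad \E\|\hat\mu_n-\tilde\mu_n\|^2=O(p^{-2}).
\]
Consequently $\tilde\mu_n-\cF_n(\theta)\to0$, and $\hat\mu_n-\cF_n(\theta)\to0$
almost surely.
\end{lem}

\begin{theorem}[Main result; Theorem 3 of \cite{JWX}]\label{thm:main}
Consider Model MLMM under Assumptions \ref{ass:size}--\ref{ass:param}, and let
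$\theta$ be the true parameter. Suppose that
\begin{enumerate}
\item[(i)] $B$ is PSD, $BX=0$, and $BU_r\ne0$ for every $r$;
\item[(ii)] $\Phi$ is of class $C^2$ on $\Theta$;
\item[(iii)] $|\det J\cF_n|\ge c>0$ on a fixed ball
$B(\theta,\rho)\subset\Theta$, for all $n\ge n_0$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item Almost surely, the equation $\cF_n(\hat\theta_n)=\hat\mu_n$ has for all
large $n$ a solution with $\hat\theta_n\to\theta$. It is the only solution in a
fixed neighborhood of $\theta$, so every consistent sequence of solutions
eventually equals it.
\item Let $D_n=(J\cF_n(\theta))^{-1}$ and
$Q_n=D_nR_n+p(\cF_n^{-1}(\tilde\mu_n)-\theta)$, where $\cF_n^{-1}$ is the local
inverse and $P_n,R_n$ are given by \eqref{eq:PR}. Then
\[
  (D_nP_nD_n^T)^{-1/2}\big[p(\hat\theta_n-\theta)-Q_n\big]
  \xrightarrow{d}N(0,\Id_D).
\]
\end{enumerate}
\end{theorem}

\begin{rem}
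The proof needs less than is assumed. It suffices that $\Phi$ be $C^1$ near the
interior point $\theta$ and that the determinant bound hold at $\theta$ itself.
The condition $BU_r\neq0$ is not used.
\end{rem}

\begin{rem}
The delta method lemma in \cite{JWX} takes a well-conditioned covariance as a
hypothesis. Here that property of $P_n$ is deduced from (iii), through
Theorem~\ref{thm:clt}(b).
\end{rem}

\section{Background}\label{sec:background}

\subsection{Gaussian tools}

Let $\xi$ be a standard Gaussian vector, and let $h$ be a smooth function such
that $h$ and $\nabla h$ grow at most polynomially. We use three classical facts.
\begin{enumerate}
\item[(G1)] Integration by parts: $\E[\xi_ih(\xi)]=\E[\partial_ih(\xi)]$.
\item[(G2)] The Poincar\'e inequality: $\Var h(\xi)\le\E\|\nabla h(\xi)\|^2$
\cite[Theorem 3.20]{BLM}.
\item[(G3)] The norm of an $m\times p$ matrix with i.i.d.\ $N(0,1)$ entries
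exceeds $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$, for $t>0$
\cite[Theorem II.13]{DS}.
\end{enumerate}

\subsection{Deterministic equivalent moments}\label{sec:deteq}

Write $B=\Gamma\Gamma^T$ with $\Gamma\in\R^{n\times n}$, and put
$\Gamma_r=\Gamma^TU_rU_r^T\Gamma$. Following \cite{FJ,JWX}, let
$\tilde g_1^{(r)},\tilde g_2^{(r)}$ be the analytic functions of $z\in\C^+$ with
$\im(z\tilde g_1^{(r)})\ge0$ and $\tilde g_2^{(r)}\in\C^+\cup\{0\}$ that solve
\begin{equation}\label{eq:system}
\begin{aligned}
  z\tilde g_1^{(r)}&=-\varphi(\sA^{-1}\Lambda_r),&\qquad
  \sA(z)&=\Id_p+\textstyle\sum_s\tilde g_2^{(s)}\Lambda_s,\\
  z\tilde g_2^{(r)}&=-\varphi(\sB^{-1}\Gamma_r),&
  \sB(z)&=\Id_n+\textstyle\sum_s\tilde g_1^{(s)}\Gamma_s.
\end{aligned}
\end{equation}
Then $\tilde\mu_n$ lists the first $D$ moments of the probability law whose
Stieltjes transform $\tilde m_n$ satisfies
\begin{equation}\label{eq:stieltjes}
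  -z\tilde m_n(z)=1+\varphi(\sB(z)^{-1}-\Id_n).
\end{equation}
That these objects exist \cite{FJ} is needed only to state
Theorem~\ref{thm:main} in its original terms. Lemma~\ref{lem:dict} expresses
$\tilde\mu_n$, $P_n$ and $R_n$ through a finite recursion, and the rest of the
proof uses only those expressions.

\subsection{Central Limit Theorem for the moments}

Define $k\times k$ matrices depending on $(z_1,z_2)$ by
\begin{gather*}
  \bar h_2^{rs}=\varphi\big(\sA(z_1)^{-1}\Lambda_r\sA(z_2)^{-1}\Lambda_s\big),\qquad
  \Xi_2^{rs}=\frac{\varphi\big(\sB(z_1)^{-1}\Gamma_r\sB(z_2)^{-1}\Gamma_s\big)}{z_1z_2},\qquad
  \sS=\Id_k-\bar h_2\Xi_2 .
\end{gather*}
The covariance and bias functions of \cite[Appendix B]{JWX} are
\begin{equation}\label{eq:kernels}
  \sigma_n^2(z_1,z_2)=-2\,\partial_{z_1}\partial_{z_2}\log\det\sS(z_1,z_2),\qquad
  \rho_n(z)=-\frac12\frac{d}{dz}\log\det\sS(z,z).
\end{equation}
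The second is written there in an expanded form; see Appendix~\ref{app:bias}.
Continuing these functions to a neighborhood of infinity and integrating over
large positively oriented circles, set
\begin{equation}\label{eq:PR}
  R_n[l]=-\frac1{2\pi\ii}\oint z^l\rho_n(z)\,dz,\qquad
  P_n[l,m]=-\frac1{4\pi^2}\oint\!\!\oint z_1^lz_2^m\sigma_n^2(z_1,z_2)\,dz_1dz_2 .
\end{equation}

\begin{theorem}\label{thm:clt}
Under Model MLMM and Assumptions \ref{ass:size} and \ref{ass:spec}, $P_n$ and
$R_n$ are bounded, and:
\begin{enumerate}
\item[(a)] uniformly for $u$ in bounded subsets of $\R^D$,
\[
  \E\exp\big(\ii p\,u^T(\hat\mu_n-\tilde\mu_n)\big)
  =\exp\big(\ii u^TR_n-\tfrac12u^TP_nu\big)+O(p^{-1});
\]
\item[(b)] for each $\delta>0$ there is $c>0$ such that $P_n\succeq c\,\Id_D$
whenever $\tilde\mu_{n1}\ge\delta$.
\end{enumerate}
\end{theorem}

\section{Proof of main results}\label{sec:proof}

\subsection{Generating series and integration by parts}

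Let $Z=p^{-1/2}\Gamma^TYV$, so that $Z^TZ=V^TS_nV$. Since $BX=0$ implies
$\Gamma^TX=0$, the matrix $Z$ has the law of
$p^{-1/2}\sum_r\Gamma^TU_rZ_r\Lambda_r^{1/2}$, where the $Z_r$ are independent
with i.i.d.\ $N(0,1)$ entries. Define symmetric matrices of size $p+n$ by
\[
  H=\begin{pmatrix}0&Z^T\\ Z&0\end{pmatrix},\qquad
  T_r=\begin{pmatrix}\Lambda_r&0\\0&0\end{pmatrix},\qquad
  T_{-r}=\begin{pmatrix}0&0\\0&\Gamma_r\end{pmatrix}.
\]
Then $\hat\mu_{nl}=\frac12\varphi(H^{2l})$, and every moment of $\|H\|$ is
bounded by (G3). The indices $a,b$ will range over $\{\pm1,\dots,\pm k\}$. From
$p\,\E Z_{ij}Z_{lm}=\sum_r(\Gamma_r)_{il}(\Lambda_r)_{jm}$ we get
\[
  p\,\E H_{ij}H_{lm}=\sum_a\big[(T_a)_{im}(T_{-a})_{jl}+(T_a)_{il}(T_{-a})_{jm}\big].
\]
Hence, for deterministic $A$,
\begin{equation}\label{eq:cov}
  \E[HAH]=\eta(A)+p^{-1}\tau(A),\qquad \E[H\Tr(AH)]=p^{-1}\tau(A+A^T),
\end{equation}
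where
\[
  \eta(A)=\sum_a\varphi(T_{-a}A)\,T_a,\qquad \tau(A)=\sum_aT_{-a}A^TT_a .
\]
Both $\|\eta(A)\|$ and $\|\tau(A)\|$ are at most $C\|A\|$, and
$\Tr[\eta(A_1)A_2]=\Tr[A_1\eta(A_2)]$.

We work with formal series in $x^{-1}$, or in $x^{-1}$ and $y^{-1}$, allowing
finitely many positive powers. The coefficient of $x^{-1}$ is denoted by
$\Res_x$. \emph{Expectations and bounds are understood coefficient by
coefficient}, with constants that may depend on the coefficient. The symbol
$O(\cdot)$ refers to the operator norm, and $O_{L^q}(\cdot)$ to the $L^q$ norm of
a scalar. Each coefficient of a product involves finitely many coefficients of
the factors. So these bounds survive multiplication by a deterministic $O(1)$
series, and likewise the substitution $y=x$.

Let $G(x)=(x-H)^{-1}=\sum_{j\ge0}H^jx^{-j-1}$. Its deterministic counterpart is
$M(x)=\sum_{j\ge0}M_jx^{-j-1}$, where
\begin{equation}\label{eq:rec}
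  M_0=\Id,\quad M_{j+1}=\sum_{i=0}^{j-1}\eta(M_i)M_{j-1-i};
  \qquad\text{equivalently,}\quad M^{-1}=x-\eta(M).
\end{equation}
The series $M$ is $O(1)$, symmetric and block diagonal, and $M_j=0$ for odd $j$.
Finally, define a $2k\times2k$ matrix series and a scalar series by
\begin{equation}\label{eq:Omega}
  \Omega_{ab}(x,y)=\varphi\big(T_{-a}M(y)T_bM(x)\big),\qquad
  \cL(x,y)=\log\det(\Id-\Omega)=-\sum_{j\ge1}\frac{\Tr\Omega^j}{j}.
\end{equation}
As $\Omega$ is divisible by $(xy)^{-1}$, both $\cL$ and
$(\Id-\Omega)^{-1}=\sum_j\Omega^j$ are well defined and $O(1)$. Transposing
under the trace shows that $\Omega(x,y)=\Omega(y,x)$.

\begin{lem}\label{lem:dict}
For $l\ge1$, $\varphi$ takes the value $\tilde\mu_{nl}$ on each of the two
diagonal blocks of $M_{2l}$. Moreover
$\cL=-\sum_{l,m\ge1}\gamma_{lm}x^{-2l}y^{-2m}$ with
$\gamma_{lm}=\gamma_{ml}=O(1)$, and
\begin{equation}\label{eq:dict}
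  P_n[l,m]=2lm\,\gamma_{lm},\qquad R_n[l]=\frac l2\sum_{i+j=l}\gamma_{ij}.
\end{equation}
\end{lem}

\begin{proof}
Fix $n$. Since $\im(z\sB)\succeq(\im z)\Id$, we have $\|(z\sB)^{-1}\|\le1/\im z$.
As $\im z\to\infty$, \eqref{eq:system} therefore gives $\tilde g_2^{(r)}\to0$,
and then $\tilde g_1^{(r)}\to0$. The system has the form
$\tilde g=z^{-1}h(\tilde g)$ with $h$ analytic near $0\in\C^{2k}$. By the
implicit function theorem, $\tilde g$ continues to a convergent power series in
$z^{-1}$. Now \eqref{eq:system} says that
$\sA\oplus\sB=\Id-z^{-1}\eta(\sA^{-1}\oplus\sB^{-1})$. Since \eqref{eq:rec}
determines $M$,
\[
  M(x)=x^{-1}\big(\sA(x^2)^{-1}\oplus\sB(x^2)^{-1}\big).
\]
By \eqref{eq:stieltjes}, $\tilde m_n$ is analytic at infinity with real
coefficients. Its law thus has compact support, and its $l$th moment is
$\varphi$ of the lower block of $M_{2l}$. The upper block gives the same value,
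because $\varphi$ equals $\sum_{r=1}^k\varphi(T_rM)\varphi(T_{-r}M)$ on both
blocks of $xM-\Id=\eta(M)M$.

Next, $\Omega_{ab}=0$ when $a$ and $b$ have the same sign, while
$\Omega_{-r,s}=(xy)^{-1}\bar h_2^{rs}$ and $\Omega_{r,-s}=xy\,\Xi_2^{rs}$ at
$(z_1,z_2)=(x^2,y^2)$. So $\cL(x,y)=\log\det\sS(x^2,y^2)$, which has the stated
form. Integrating \eqref{eq:kernels} term by term in \eqref{eq:PR} gives
\eqref{eq:dict}.
\end{proof}

A \emph{word} is a product of a fixed number of factors, each of which is $H$ or
a deterministic real matrix of bounded norm. A sum over $W=W_1HW_2$ runs over
the occurrences of $H$ in the word $W$.

\begin{lem}\label{lem:word}
Let $W$ be a word, $f$ a real polynomial, $t\in\R$, and $e$ a constant multiple
of $\exp(\ii t\Tr f(H))$. Then
\begin{align}
  \Var\varphi(W)&=O(p^{-2}),\label{eq:var}\\
  \E[eHW]&=\sum_{W=W_1HW_2}\E\big[e\,\big(\eta(W_1)+p^{-1}\tau(W_1)\big)W_2\big]
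   +\frac{2\ii t}{p}\,\E\big[e\,\tau(f'(H))W\big],\label{eq:ibp}\\
  \E[HW]&=\sum_{W=W_1HW_2}\eta(\E W_1)\,\E W_2+O(p^{-1}).\label{eq:fact}
\end{align}
\end{lem}

\begin{proof}
The gradient of $\Tr W$ in $H$ has Frobenius norm at most
$\sqrt{p+n}\sum\|W_2W_1\|$. The linear map $(Z_1,\dots,Z_k)\mapsto H$ has norm
$O(p^{-1/2})$ for the Frobenius norms. So (G2) gives $\Var\Tr W=O(1)$, which is
\eqref{eq:var}.

Let $\check H$ be an independent copy of $H$, and let $\partial$ denote the
derivative in $H$ in the direction $\check H$. By (G1),
$\E[H\,eW]=\E[\check H\,\partial(eW)]$. Here $\partial W=\sum W_1\check HW_2$ and
$\partial e=\ii te\Tr(f'(H)\check H)$. Averaging over $\check H$ by
\eqref{eq:cov} gives \eqref{eq:ibp}.

For \eqref{eq:fact}, take $t=0$ and $e=1$. The terms with $\tau$ are
$O(p^{-1})$. By \eqref{eq:var} and Cauchy--Schwarz, so is the error made in
replacing each $\varphi(T_{-a}W_1)$ by its mean.
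\end{proof}

We shall apply the lemma to series whose coefficients are words. Summing over
the occurrences of $H$ in $G(x)$ produces the single pair
$(W_1,W_2)=(G(x),G(x))$, since $\partial G=G\check HG$.

\subsection{Proof of Lemma \ref{lem:first}}

By \eqref{eq:fact} with $W=H^j$, the matrices $\E H^j$ satisfy the recursion
\eqref{eq:rec} up to $O(p^{-1})$. Induction on $j$, followed by \eqref{eq:var},
gives
\begin{equation}\label{eq:one}
  \E G=M+O(p^{-1}),\qquad \varphi\big(A(G-M)\big)=O_{L^2}(p^{-1})
\end{equation}
for any deterministic series $A=O(1)$. Since
$\hat\mu_{nl}-\tilde\mu_{nl}=\frac12\varphi(H^{2l}-M_{2l})$, the mean square
bound follows.

To identify $\tilde\mu_n$, split $\pi\in\mathrm{NC}_2(2l)$ into the chord
$\{1,j\}$, the pairing $\pi'$ of $2,\dots,j-1$, and the pairing $\pi''$ of
$j+1,\dots,2l$. Then \eqref{eq:rec} gives $M_{2l}=\sum_\pi M_\pi$, where
$M_\emptyset=\Id$ and $M_\pi=\eta(M_{\pi'})M_{\pi''}$. Expand every $\eta$. Each
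chord receives an index $a$, and puts $T_a$ in the adjacent region on the side
of arc $2l$ and $T_{-a}$ in the other adjacent region. The corresponding term of
$\varphi(M_\pi)$ has one factor for each region, namely $\varphi$ of the product
of its matrices in cyclic order.

Since $T_aT_b=0$ for indices of opposite sign, the nonzero terms from the upper
block have $\Lambda$'s in the even regions and $\Gamma$'s in the odd regions.
Write $r_i=|a|$ for the chord with endpoint $2i-1$. Chords and arcs alternate
around a region. An odd arc $v$ follows the chord labeled $r_{(v+1)/2}$, and an
even arc $v$ precedes the chord labeled $r_{v/2+1}$. Also
$\varphi(\Gamma_{s_1}\cdots\Gamma_{s_j})=\varphi(F_{s_1}\cdots F_{s_j})$ by
cyclicity. We have obtained \eqref{eq:F} with $\varphi(\prod\Lambda_r)$ in place
of $\int\prod g_r$. By Lemma~\ref{lem:dict}, this says that
$\tilde\mu_n=\Psi_n(\Phi_n)$.

Finally, $\Phi_n\to\Phi(\theta)$ gives $\tilde\mu_n-\cF_n(\theta)\to0$. As
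$\sum_np^{-2}<\infty$, the mean square bound and the Borel--Cantelli lemma give
$\hat\mu_n-\tilde\mu_n\to0$ almost surely. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Boundedness of $P_n$ and $R_n$ follows from \eqref{eq:dict}. Put
\[
  N=-M^{-1}M',\qquad
  \cL_1(x,y)=\partial_x\cL(x,y)=\sum_{l,m\ge1}2l\,\gamma_{lm}x^{-2l-1}y^{-2m},
\]
where $M'=dM/dx$. Note that $N=O(1)$. Both the bias and the covariance will come
from the following trace.

\begin{lem}\label{lem:two}
We have $\varphi\big(N(x)\,\tau(G(y))\,G(x)\big)=\cL_1(x,y)+O_{L^2}(p^{-1})$.
\end{lem}

\begin{proof}
Let $\Pi_b=\E[G(y)T_bG(x)]$. By \eqref{eq:var}, it suffices to compute the mean
of the left side, which is $\sum_b\varphi(T_{-b}\Pi_bN(x))$. Use
$yG(y)=\Id+HG(y)$, then \eqref{eq:fact} with $W=G(y)T_bG(x)$, and then
\eqref{eq:one}. This gives
\[
  y\Pi_b=T_bM(x)+\eta(M(y))\,\Pi_b+\eta(\Pi_b)M(x)+O(p^{-1}).
\]
Since $y-\eta(M(y))=M(y)^{-1}$, it follows that
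\[
  \Pi_b=\sum_aw_{ab}\,M(y)T_aM(x)+O(p^{-1}),\qquad
  w_{ab}:=\delta_{ab}+\varphi(T_{-a}\Pi_b).
\]
Substituting the first relation into the second gives
$w=\Id+\Omega w+O(p^{-1})$, so $w=(\Id-\Omega)^{-1}+O(p^{-1})$. Since $MN=-M'$,
the mean equals, up to $O(p^{-1})$,
\[
  -\sum_{a,b}\big[(\Id-\Omega)^{-1}\big]_{ab}\,\varphi\big(T_{-b}M(y)T_aM'(x)\big)
  =-\Tr\big[(\Id-\Omega)^{-1}\partial_x\Omega\big]=\cL_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}(a)]
Let $\Delta=G-M$. From $xG=\Id+HG$ and \eqref{eq:rec} we get
$M^{-1}\Delta=HG-\eta(M)G$, and hence
\[
  M^{-1}\Delta-\eta(\Delta)M=HG-\eta(G)G+\eta(\Delta)\Delta .
\]
Multiply by $N$ and take the trace. The left side becomes
$\Tr[(NM^{-1}+\eta(M'))\Delta]$, and $NM^{-1}=(M^{-1})'=\Id-\eta(M')$. We obtain
the exact identity
\begin{equation}\label{eq:key}
  \Tr\Delta=\Tr\big[N\big(HG-\eta(G)G\big)\big]
  +p\sum_a\varphi(T_{-a}\Delta)\,\varphi(NT_a\Delta).
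\end{equation}
Its last term is $O_{L^1}(p^{-1})$, by \eqref{eq:one} and Cauchy--Schwarz.

Now let $f(x)=\frac12\sum_{l=1}^Du_lx^{2l}$ and
\[
  \zeta=p\,u^T(\hat\mu_n-\tilde\mu_n)=\Tr f(H)-p\,u^T\tilde\mu_n
  =\Res_xf(x)\Tr\Delta(x).
\]
For $0\le t\le1$ put $e=\exp(\ii t\zeta)$ and $\psi(t)=\E e$. Formula
\eqref{eq:ibp} with $W=G$ reads
\[
  \E\big[e\,(HG-\eta(G)G)\big]=p^{-1}\,\E\big[e\,\tau\big(G+2\ii tf'(H)\big)G\big].
\]
Insert this in \eqref{eq:key}, write $f'(H)=\Res_yf'(y)G(y)$, and apply
Lemma~\ref{lem:two} to both terms. Since $|e|=1$,
\[
  \E[e\Tr\Delta(x)]
  =\psi(t)\big\{\cL_1(x,x)+2\ii t\Res_yf'(y)\cL_1(x,y)\big\}+O(p^{-1}),
\]
uniformly in $t$ and in bounded $u$. By \eqref{eq:dict} and the symmetry of
$\gamma$,
\begin{align*}
  \Res_xf(x)\cL_1(x,x)&=\sum_lu_l\sum_{i+j=l}i\,\gamma_{ij}=u^TR_n,\\
  2\Res_x\Res_yf(x)f'(y)\cL_1(x,y)&=2\sum_{l,m}u_lu_m\,lm\,\gamma_{lm}=u^TP_nu .
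\end{align*}
Therefore
\[
  \psi'(t)=\ii\,\E[e\zeta]=\big(\ii u^TR_n-t\,u^TP_nu\big)\psi(t)+O(p^{-1}).
\]
The coefficients are bounded and $\psi(0)=1$. Solving this linear equation on
$[0,1]$ gives the stated value of $\psi(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}(b)]
We have $\Omega_{ab}=\sum_{i,j}q_{ij}(x)q_{ij}(y)$ for the real matrix series
$q=p^{-1/2}T_{-a}^{1/2}MT_b^{1/2}$. Series of this form have PSD coefficient
matrices, and they are closed under sums and products. Odd powers of $\Omega$
have trace zero, so \eqref{eq:Omega} gives $\gamma=\sum_{d\ge1}\gamma^{(d)}$,
where $\gamma^{(d)}\succeq0$ collects the coefficients of $x^{-2l}y^{-2m}$ in
$\Tr\Omega^{2d}/(2d)$.

Since $\Omega$ is divisible by $(xy)^{-1}$, we have $\gamma^{(d)}_{lm}=0$ unless
$l,m\ge d$. The leading coefficients $\varphi(T_{-a}T_b)$ of $\Omega$ are
nonnegative, so for every $r$
\[
  2d\,\gamma^{(d)}_{dd}\ge\big(\varphi(\Lambda_r^2)\varphi(\Gamma_r^2)\big)^d
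  \ge\Big(\frac pn\,\varphi(\Lambda_r)^2\varphi(\Gamma_r)^2\Big)^d .
\]
If $\tilde\mu_{n1}=\sum_r\varphi(\Lambda_r)\varphi(\Gamma_r)\ge\delta$, then one
summand is at least $\delta/k$, and so $\gamma^{(d)}_{dd}\ge c$ for $d\le D$. By
\eqref{eq:dict}, every vector $u=(u_1,\dots,u_{d-1},1,0,\dots,0)$ then satisfies
$u^TP_nu\ge2d^2\gamma^{(d)}_{dd}\ge c$. In particular $P_n$ is positive
definite. The minimum of $u^TP_nu$ over these vectors is the ratio of the $d$th
to the $(d-1)$th leading principal minor. Hence $\det P_n\ge c^D$. As $P_n$ is
bounded, its least eigenvalue is bounded below.
\end{proof}

\begin{rem}
The proof of Theorem~\ref{thm:clt} does not use that the $\Lambda_r$ are
diagonal. Taking $V=\Id$ and $\Lambda_r=\Sigma_r$, and defining
$\tilde\mu_n,P_n,R_n$ by the expressions in Lemma~\ref{lem:dict}, we see that
the theorem holds under Assumption~\ref{ass:size} alone.
\end{rem}

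\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Existence and consistency}

Because $\cF_n=\Psi_n\circ\Phi$, the Jacobians $J\cF_n$ are uniformly bounded and
equicontinuous near $\theta$. By (iii) and Cramer's rule, $D_n$ is bounded, as is
$D_n^{-1}$. Thus
\[
  \kappa(s):=\sup_{n\ge n_0}\ \sup_{\|\theta'-\theta\|\le s}
  \|\Id-D_nJ\cF_n(\theta')\|\longrightarrow0\qquad(s\to0).
\]
For $\theta',\theta''$ in the closed ball $\bar B(\theta,s)$, the mean value
inequality gives
\begin{equation}\label{eq:lin}
  \big\|\theta'-\theta''-D_n\big(\cF_n(\theta')-\cF_n(\theta'')\big)\big\|
  \le\kappa(s)\,\|\theta'-\theta''\| .
\end{equation}
Fix $\varepsilon\in(0,\rho)$ with $\kappa(\varepsilon)\le1/2$, and $\delta>0$
with $\delta\sup_n\|D_n\|\le\varepsilon/2$. Suppose that
$\|\mu-\cF_n(\theta)\|\le\delta$. The map
$\theta'\mapsto\theta'+D_n(\mu-\cF_n(\theta'))$ is $\frac12$-Lipschitz on
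$\bar B(\theta,\varepsilon)$ and moves $\theta$ by at most $\varepsilon/2$. It is
therefore a contraction of this ball into itself. So $\cF_n(\theta')=\mu$ has
exactly one solution $\cF_n^{-1}(\mu)$ in the ball, and by \eqref{eq:lin} the map
$\cF_n^{-1}$ is $2\|D_n\|$-Lipschitz.

By Lemma~\ref{lem:first}, almost surely $\hat\theta_n=\cF_n^{-1}(\hat\mu_n)$ and
$\tilde\theta_n=\cF_n^{-1}(\tilde\mu_n)$ are defined for large $n$, and both
converge to $\theta$. This proves part~1. Where $\cF_n^{-1}(\hat\mu_n)$ is
undefined, we give $\hat\theta_n$ an arbitrary fixed value.

\subsubsection{Central Limit Theorem}

The first component $\cF_{n,1}=\sum_r\varphi(\Gamma_r)\int_0^1g_r$ is nonnegative
on $\Theta$. We have just seen that the image of $\cF_n$ contains
$\bar B(\cF_n(\theta),\delta)$, so $\cF_{n,1}(\theta)\ge\delta$. Hence
$\tilde\mu_{n1}\ge\delta/2$ for large $n$. By Theorem~\ref{thm:clt}(b), the
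matrices $A_n=(D_nP_nD_n^T)^{-1/2}$ then exist and are bounded.

Lemma~\ref{lem:first} and the Lipschitz bound give
$p\|\hat\theta_n-\tilde\theta_n\|=O_P(1)$. Apply \eqref{eq:lin} to
$\hat\theta_n$ and $\tilde\theta_n$, with $s$ the larger of their distances to
$\theta$. Since $\kappa(s)\to0$ almost surely,
\[
  p(\hat\theta_n-\theta)-Q_n=p(\hat\theta_n-\tilde\theta_n)-D_nR_n
  =D_n\big[p(\hat\mu_n-\tilde\mu_n)-R_n\big]+o_P(1).
\]
For fixed $v\in\R^D$, the vectors $u=D_n^TA_nv$ are bounded and satisfy
$u^TP_nu=\|v\|^2$. By Theorem~\ref{thm:clt}(a), the characteristic function of
$A_nD_n[p(\hat\mu_n-\tilde\mu_n)-R_n]$ at $v$ tends to $\exp(-\|v\|^2/2)$.
L\'evy's continuity theorem and Slutsky's lemma give part~2. \qed

\appendix

\section{The two forms of the asymptotic bias}\label{app:bias}

We check by the chain rule that $\rho_n$ in \eqref{eq:kernels} is the bias
function of \cite[Appendix B]{JWX}. That appendix denotes it by $\mu_n(z)$, and
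its normalizing dimension $N$ is our $p$.

Take $z_1=z_2=z$, and put $\Gamma_0=\Id_n$ and $\sR=(-z\sB)^{-1}$. Allowing the
index $0$ in $\Xi_2$ and $\Xi_3$, let
\[
  \Xi_2^{rs}=\varphi(\sR\Gamma_r\sR\Gamma_s),\quad
  \Xi_3^{rst}=\varphi(\sR\Gamma_r\sR\Gamma_s\sR\Gamma_t),\quad
  \bar h_3^{rst}=\varphi(\sA^{-1}\Lambda_r\sA^{-1}\Lambda_s\sA^{-1}\Lambda_t).
\]
These arrays are symmetric in their indices, by cyclicity and transposition. A
dot stands for an index running over $1,\dots,k$. Define
\[
  m^t=\Tr(\sS^{-1}\bar h_3^{\cdot\cdot t}\,\Xi_2)\quad(1\le t\le k),\qquad
  \tilde d^{\,t}=\Tr(\sS^{-1}\bar h_2\Xi_3^{\cdot\cdot t})-m^T\Xi_2^{\cdot t}
  \quad(0\le t\le k),
\]
and $\tilde d=(\tilde d^{\,1},\dots,\tilde d^{\,k})^T$. The expression in
\cite{JWX} is $\tilde d^{\,0}+\tilde d^T\sS^{-1}\bar h_2\Xi_2^{\cdot0}$.

Put $u_0=-z$, $u_r=-z\tilde g_1^{(r)}$ and $v_r=\tilde g_2^{(r)}$, so that
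$\sR^{-1}=\sum_{t=0}^ku_t\Gamma_t$ and $\sA=\Id+\sum_{t=1}^kv_t\Lambda_t$. The
system \eqref{eq:system} reads $u_r=\varphi(\sA^{-1}\Lambda_r)$ and
$v_r=\varphi(\sR\Gamma_r)$. For the vectors $u=(u_r)_{r=1}^k$ and
$v=(v_r)_{r=1}^k$, differentiation in $z$ gives
\[
  u'=-\bar h_2v',\qquad v'=-\sum_{t=0}^ku_t'\,\Xi_2^{\cdot t},
  \qquad\text{whence}\qquad u'=-\sS^{-1}\bar h_2\Xi_2^{\cdot0}.
\]
Similarly $\bar h_2'=-2\sum_{t=1}^kv_t'\,\bar h_3^{\cdot\cdot t}$ and
$\Xi_2'=-2\sum_{t=0}^ku_t'\,\Xi_3^{\cdot\cdot t}$. Therefore
\begin{align*}
  -\frac12\frac d{dz}\log\det\sS
  &=\frac12\Tr\big[\sS^{-1}(\bar h_2'\Xi_2+\bar h_2\Xi_2')\big]
   =-m^Tv'-\sum_{t=0}^ku_t'\Tr(\sS^{-1}\bar h_2\Xi_3^{\cdot\cdot t})\\
  &=-\sum_{t=0}^ku_t'\,\tilde d^{\,t}
   =\tilde d^{\,0}+\tilde d^T\sS^{-1}\bar h_2\Xi_2^{\cdot0},
\end{align*}
as required.

\end{document}
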